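# Variance Reduction without Condition Numbers: Sampling Any Log-Concave Linear Model from a Cold Start in Õ(√d) Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors on $\mathbb R^d$ whose potential is a sum of $N$ convex functions of linear predictors, with design matrix $A$. We show that every such posterior can be sampled from a cold start in time $\tilde O(\sqrt d\,(\mathrm{nnz}(A)+d^5))$. No smoothness or strong convexity is assumed, and conditioning and accuracy enter only through logarithms. For tall data this is the cost of $\tilde O(\sqrt d)$ passes, which matches the leading term of the Lee–Sidford bound for linear programming. Moreover, $K$ jointly independent samples cost $\tilde O(\sqrt{dK}+K)$ passes, and the marginal likelihood costs $\tilde O(d/\epsilon^2)$ passes. The proof uses an annealing path built from Cramér transforms of the individual likelihoods, and a transport inequality for mutual information that holds for all log-concave measures.

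## 1 Introduction

Variance reduction promises to separate the size of a dataset from the difficulty of the problem posed on it. For posterior sampling, Chatterji et al. [1] made this precise: SAGA Langevin diffusion needs $\tilde O(N+\kappa^{3/2}\sqrt d/\epsilon)$ component gradients, where $\kappa$ is the condition number. Later work reached high accuracy with $\tilde O(N+\kappa\sqrt{Nd})$ component gradients [2, 3]. At fixed $\kappa$ and accuracy, $d^{o(1)}$ full gradients suffice [4].

All of these results need a moderate $\kappa$, and many standard models do not have one. In logistic regression, $\kappa$ grows without bound as the prior becomes diffuse. In Poisson regression, quantile regression, the Lasso and constrained models, it is infinite. The experiments of [1] already suggest that variance reduction survives the failure of its assumptions, and that paper asks whether non-uniform subsampling can help further.

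Samplers that avoid $\kappa$ are far more expensive. Rounding a general log-concave density takes $\tilde\Theta(d^3)$ evaluations [5], and each evaluation is a pass over the data. For polytopes, the amortized methods of [6, 7] take about $Nd^{3.7}$ operations to start and $Nd^{2.26}$ per sample afterwards. The bounds for barrier-based walks [8, 9, 10] are at least linear in $d$, counted in iterations. Optimization is in a much better position, since a linear program can be solved in time $\tilde O(\sqrt d\,(\mathrm{nnz}(A)+d^2))$ [11].

We show that on tall data, sampling achieves the same leading term for every generalized linear model with convex losses.

### Main Contributions

We give a sampler that produces $K$ independent draws from a cold start at the cost of $\tilde O(\sqrt{dK}+K)$ passes (Theorem 4.1). It also estimates the marginal likelihood (Theorem 4.2). Two ideas are central.

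- **An annealing path that needs no covariance estimation.** Annealing takes about $\sqrt d$ steps, and estimating a covariance matrix takes about $d$ draws. We replace each loss by a Cramér transform, with total weight $\alpha$. One-dimensional statistics then give a preconditioner with which a draw costs $\sqrt{d/\alpha}$ passes. Halving $\alpha$ takes only $\sqrt\alpha$ steps, so the product is $\sqrt d$ at every scale.
- **Independence without a new burn-in.** Log-concave measures need not satisfy Talagrand's inequality. We prove that a version averaged over conditional laws always holds (Theorem 4.3). A stationary chain therefore forgets its starting point, in total variation, in polylogarithmic time.

We also rely on several known ideas. Reflected Hamiltonian dynamics appears in [12, 13], and [5] runs reflected dynamics on an epigraph. Checking a constraint only when its slack requires it is due to Mangoubi and Vishnoi [6]. The entropy inequality for Hamiltonian flow comes from [14, 15, 16]. The Cramér transform is the entropic barrier of [17], the total barrier weight $d$ goes back to [18], and accelerated cooling to [19]. Our subsampling rule is a form of threshold sampling [20].

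## 2 Preliminaries

For a convex function $U$ we write $\pi_U\propto e^{-U}$. The target is $\pi_f$, and $Z=\int e^{-f}$.

**Assumptions on $f$:**

**(A1) Sum of convex losses.** We have $f(x)=\sum_{i=1}^N\phi_i(\langle a_i,x\rangle)$, where each $\phi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex. We normalize so that $|a_i|=1$ and $\phi_i(0)=0$.

**(A2) Crude scale.** A number $R\ge2$ is known such that $\phi_i(\pm1/R)\le R$ for all $i$, and $f(x)\ge1$ whenever $|x|=R$.

The prior is included among the $N$ terms. Only $\log R$ enters our bounds. The matrix $A$ has rows $a_i$, and $\mathrm{nnz}$ counts nonzero entries. We write
$$u_i=\langle a_i,x\rangle,\qquad w_i=\frac{\mathrm{nnz}(a_i)}{\mathrm{nnz}(A)},\qquad \mathsf P=\mathrm{nnz}(A)+d^5 .$$
For tall data, $\mathsf P$ is the cost of one pass.

**Cost model:** We use real arithmetic with elementary functions and uniform and Gaussian random numbers. Evaluating one $\phi_i$ has unit cost.

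**Conventions:** The letters $c,C$ denote absolute constants. Let $\Gamma=C_1NRK/\epsilon$ and $L=C_0\log\Gamma$, where $C_0$ and then $C_1$ are chosen large. The notation $\tilde O$ hides powers of $L$. We write poly for a power of $\Gamma$ whose exponent does not depend on $C_0$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-cL}$, and *w.h.p.* means outside an event of negligible probability.

A convex function $U$ is *tame* if it is poly-Lipschitz and $U(x)-U(0)\ge|x|/\mathrm{poly}-\mathrm{poly}$. Lemma F.2 lets us assume the following, at the cost of $d$ extra terms and a small error.

**(A3)** Each $\phi_i$ is finite, and is affine with slope $\pm G_i$ outside $[-R_1,R_1]$. The last $d$ rows of $A$ are the coordinate vectors, with $G_i=G':=\Gamma^4G$. All other rows have $G_i=G$. Here $1\le G,R_1\le\mathrm{poly}$.

**Rejection:** We call $U'$ *$b$-close* to $U$ if $|U'-U|\le b$ w.h.p. under $\pi_U$. To *convert* a draw from $\pi_U$ into a draw from $\pi_{U'}$, accept it with probability $\min\{1,e^{U-U'-2b}\}$. For tame potentials and constant $b$, this succeeds with constant probability and has negligible error (Lemma F.1).

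**Billiard dynamics:** Let $\Pi\propto e^{-\langle h,y\rangle}$ on a polyhedron, and let $\mathsf M\succ0$. A *billiard step* draws a velocity $v\sim N(0,\mathsf M)$ and moves with acceleration $-\mathsf Mh$ for a time uniform on $[0,T]$. At a facet with normal $n$, the velocity becomes $v-2\langle n,v\rangle\mathsf Mn/(n^\top\mathsf Mn)$. We take $T=CL$.

## 3 Variance Reduction Techniques

### 3.1 Smoothing the losses

Fix a loss $\phi$ and $\mu>0$. Let $\hat\phi$ be the convex piecewise-linear approximation with $\phi\le\hat\phi\le\phi+\mu$ constructed in Appendix B. Define the Cramér transform
$$\phi^\mu(u)=\sup_p\Big\{pu-\mu\log\int e^{(pt-\hat\phi(t))/\mu}\,dt\Big\}.$$
It turns a hard wall into a logarithmic barrier of weight $\mu$. Put
$$U_{\beta,\alpha}(x)=\beta\sum_i\phi_i^{\alpha w_i/\beta}(u_i).$$

Choose a power of two $\beta_0\asymp1/(\Gamma dG'R_1)$, and choose $\alpha_0=d2^{-j}\asymp1/\Gamma$. The *path* visits the potentials $U_{\beta,\alpha}$ in three stages:

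1. With $\beta=\beta_0$, double $\alpha$ from $\alpha_0$ to $d$.
2. With $\alpha=d$, double $\beta$ from $\beta_0$ to $1$.
3. With $\beta=1$, halve $\alpha$ from $d$ to $\alpha_0$.

Consecutive potentials are joined by linear interpolation. This gives $O(L)$ segments. The *weight* of a segment, and of every potential on it, is the value of $\alpha$ at its first endpoint.

### 3.2 Control variates with threshold subsampling

Let $U=\sum_i\psi_i(u_i)$ lie on the path, with weight $\alpha$. From $\tilde O(1)$ draws we compute the empirical mean $\hat x$, and estimates $\hat\sigma_i$ of the standard deviation of each $u_i$. Put
$$m_i=\langle a_i,\hat x\rangle,\quad \ell_i(u)=\sqrt{\frac{\alpha w_i}{\psi_i''(u)}},\quad s_i=\hat\sigma_i+\ell_i(m_i),\quad H=\sum_i\frac{w_i}{s_i^2}a_ia_i^\top .$$
As in [1, 21], we use $\hat x$ as the centering value of a control variate:
$$U(x)=U(\hat x)+\langle g,x-\hat x\rangle+\sum_iD_i(u_i),\qquad g=\nabla U(\hat x).$$
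Here $D_i\ge0$ is the Bregman divergence of $\psi_i$ at $m_i$.

On the window $J_i=[m_i-Ls_i,\,m_i+Ls_i]$, let $\bar D_i$ interpolate $D_i$ on a grid through $m_i$ of mesh $1/\mathrm{poly}$. Set $\theta=c/(dL^3)$ and $\theta_i=\theta/s_i$. Draw independent uniform variables $\omega_i\in(0,1)$. Define $\tilde D_i$ on $J_i$ by $\tilde D_i(m_i)=0$ and
$$\tilde D_i'=\begin{cases}0,&|\bar D_i'|<\omega_i\theta_i,\\ \theta_i\,\mathrm{sign}(\bar D_i'),&\omega_i\theta_i\le|\bar D_i'|<\theta_i,\\ \bar D_i',&|\bar D_i'|\ge\theta_i.\end{cases}$$
Outside $J_i$, continue $\tilde D_i$ with slopes $\pm G''$. Here $G''\le\mathrm{poly}$ exceeds $|g|+1$, every $\theta_i$, and the magnitude of every inner slope.

Inside the window, $\tilde D_i'$ is an unbiased estimate of $\bar D_i'$. It is also monotone, so the surrogate
$$\tilde U(x)=U(\hat x)+\langle g,x-\hat x\rangle+\sum_i\tilde D_i(u_i)$$
is convex. At a typical point only $\tilde O(d^2)$ of its terms are nonzero. These terms form a mini-batch that changes with the position.

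### 3.3 Lazy Hamiltonian Monte Carlo

We lift $\pi_{\tilde U}$ to the measure
$$\Pi\propto e^{-\langle g,x\rangle-\sum_iz_i}\quad\text{on}\quad\{(x,z)\in\mathbb R^{d+N}:z_i\ge\tilde D_i(u_i)\text{ for all }i\}.$$
Under $\Pi$, the point $x$ has law $\pi_{\tilde U}$. The gaps $E_i=z_i-\tilde D_i(u_i)$ are independent standard exponentials, independent of $x$.

We run billiard steps with $\mathsf M=\mathrm{diag}(M,d^2I_N)$, where $M$ is built from $H$. Each observation is examined only when it could be about to affect $x$. Appendix D specifies $M$ and the schedule.

**Algorithm 1: Multiply**

*Input:* a potential $U$ on the path, $k\ge k_0:=\lceil L^4\rceil$ independent draws from $\pi_U$, and an integer $k'$.

1. From half of the draws, compute $\hat x$, the scales $s_i$ and the matrix $M$. Form $\tilde U$.
2. Convert one of the remaining draws into a draw $x$ from $\pi_{\tilde U}$.
3. Repeat $C(k'+L)$ times: add $N(0,e^{-2L}I)$ noise to $x$, draw fresh gaps $E_i$, run $CL$ billiard steps, and record the new $x$.
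4. Convert the recorded points to $\pi_U$, and return the first $k'$ accepted.

**Algorithm 2: Cold start**

1. Draw points from the Laplace density proportional to $e^{-\beta_0G'\|x\|_1}$. Convert them into $k_0$ draws for $U_{\beta_0,\alpha_0}$.
2. Cut each segment of weight $\alpha$ into $\lceil2L\sqrt{1+\alpha}\rceil$ equal steps.
3. For each step $U\to U'$, call Multiply to get $Ck_0$ draws from $\pi_U$. Shift $U'$ by a constant so that it agrees with $U$ at the first draw. Convert the others into $k_0$ draws from $\pi_{U'}$.
4. At $U_{1,\alpha_0}$, use Multiply to double the number of draws until it is at least $\min\{K,d\}$.
5. Call Multiply to get $C(K+L)$ draws. Convert them to $\pi_f$ and return $K$ of them.

## 4 Convergence results

**Theorem 4.1.** *Let (A1) and (A2) hold, and let $K\ge1$ and $0<\epsilon<1$. Algorithm 2 returns $X_1,\dots,X_K$ with*
$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_K),\ \pi_f^{\otimes K}\big)\le\epsilon$$
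*in expected time*
$$\tilde O\Big(\big(\sqrt{dK}+K\big)\big(\mathrm{nnz}(A)+d^5\big)\Big).$$

For tall data, the first draw costs $\tilde O(\sqrt d)$ passes. Once $K\ge d$, each draw costs $\tilde O(1)$ passes, including all preprocessing. The guarantee concerns the joint law, so it is stronger than a bound on autocorrelations.

**Theorem 4.2.** *Let (A1) and (A2) hold. In expected time $\tilde O(d\epsilon^{-2}(\mathrm{nnz}(A)+d^5))$ one can compute $\hat Z$ such that $|\hat Z/Z-1|\le\epsilon$ with probability at least $3/4$.*

Independence in Theorem 4.1 comes from the following inequality. Here $W_2$ is the Wasserstein distance and $I(\cdot\,;\cdot)$ is mutual information.

**Theorem 4.3.** *Let $W$ have a log-concave density $\Pi$ on $\mathbb R^n$, with $n\ge2$ and $\mathrm{Cov}(\Pi)\preceq I$. Let $S$ be any random variable, and let $\Pi_S$ be the law of $W$ given $S$. For every $\delta\in(0,1/2)$,*
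$$\mathbb E\,W_2^2(\Pi_S,\Pi)\le C\log^2(n/\delta)\,I(S;W)+\delta .$$

The additive term cannot be removed. If $W$ is exponential and $S=1\{W>t\}$, the left side is of order $t^2e^{-t}$, while $I(S;W)$ is of order $te^{-t}$. Decay of mutual information was studied under strong log-concavity in [22]. Related averaged Lipschitz bounds for transport maps appear in [23].

**Table 1.** Cost of the first sample from a cold start, for dense $A$, up to logarithms. The unit is one component evaluation, that is, $O(d)$ operations. The first row measures error in $W_2$, under the scaling of [1].

| Method | Class | Cost |
|---|---|---|
| SAGA-LD [1] | smooth, strongly convex, Lipschitz Hessian | $N+\kappa^{3/2}\sqrt d/\epsilon$ |
| Proximal samplers [2, 3] | smooth, strongly convex | $N+\kappa\sqrt{Nd}$ |
| General rounding [5] | log-concave | $Nd^3$ |
| Amortized ball walk [7] | polytopes | $Nd^{3.7}$ |
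| Theorem 4.1 | any convex losses | $(N+d^4)\sqrt d$ |

**Comparison of Methods.** When $\kappa$ is small, the first two rows remain preferable, and they do not need linear predictors. Among the methods that are free of $\kappa$, Theorem 4.1 has the best bound once $N\ge d^{3/2}$. For $N\ge d^4$ it improves on them by a factor of at least $d^{5/2}$.

Sampling from $e^{-\beta\langle c,x\rangle}$ on a polytope, with $\beta$ large, solves a linear program. A smaller power of $d$ in our leading term would therefore also improve the leading term of [11]. Dense tall linear programs can be solved in nearly linear time [24], and we do not match that bound.

## 5 Examples

This paper reports no numerical experiments. We check that the two models tested in [1] fall within the theory.

### 5.1 Bayesian Logistic Regression

With covariates $\mathbf X_i$ and labels $y_i=\pm1$, take $\phi_i(u)=\log(1+e^{-y_i|\mathbf X_i|u})-\log2$. A prior $N(0,\varsigma^2I)$ adds $d$ quadratic terms. Then (A2) holds with $R$ polynomial in $N$, $\max_i|\mathbf X_i|$, $\varsigma$ and $1/\varsigma$. Separable data, collinear covariates and diffuse priors affect the cost only through $\log R$.

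### 5.2 Log-Normal Data

Take a flat prior on the location $\mu$ and scale $\sigma$, and use the coordinates $(\nu,\tau)=(\mu/\sigma,1/\sigma)$. The potential becomes
$$\tfrac12\sum_i(\tau\log y_i-\nu)^2-(N-3)\log\tau .$$
Its gradient is not Lipschitz, but for $N\ge3$ it satisfies (A1) after a translation. The same change of variables covers regression with unknown scale and any log-concave error density.

## 6 Conclusions

For linear models with convex losses, variance reduction needs neither smoothness nor strong convexity. On tall data, a first posterior draw costs $\tilde O(\sqrt d)$ passes, and independent draws cost $\tilde O(1)$ passes each in the long run.

We have not optimized the additive $d^5$ or the logarithms, and we have not analyzed bit complexity. The main open question is whether a first draw can be produced in nearly linear time for dense tall designs.

# Appendix

**Organization of the Appendix.** Appendix A proves Theorem 4.3. Appendix B studies the path, and Appendix C the billiard. Appendix D analyzes Algorithm 1, and Appendix E proves Theorems 4.1 and 4.2. Appendix F states the cited facts (F1)–(F6) and proves two auxiliary lemmas.

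## A The Transport Inequality

*Proof of Theorem 4.3.* A linear contraction does not increase $W_2$, so we may assume that $\Pi$ is isotropic. We may also assume $I(S;W)<\infty$.

We use Eldan's stochastic localization. Let $Y_t=tW+B_t$, where $B$ is an independent Brownian motion. Given $Y_t=y$, the law of $W$ is $\Pi_{t,y}\propto e^{\langle y,w\rangle-t|w|^2/2}\,\Pi$. Let $P_t$ be the Poincaré constant of $\Pi_{t,Y_t}$, and put
$$e_t=\mathbb E[W\mid Y_t,S]-\mathbb E[W\mid Y_t].$$

**Step 1: An energy bound.** Apply the I-MMSE identity [31] with and without conditioning on $S$. Subtracting the two gives
$$\int_0^t\mathbb E|e_r|^2dr=2I(W;Y_t)-2I(W;Y_t\mid S)=2I(S;Y_t)\le2I(S;W).$$

Let $t_0=c/\log^2(n/\delta)$. By (F3), $P_t\le1/t$ always. By (F5), for $t\le t_0$ we have $P_t\le1/t_0$ outside an event of probability $e^{-c/t}$. Hence $(t+t_0)P_t\le2$ except on that event. Jensen's inequality gives $\mathbb E|e_t|^4\le Cn^2$. Therefore
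$$\frac1{t_0}\int_0^\infty(t+t_0)^2\,\mathbb E[P_t^2|e_t|^2]\,dt\le\frac{8I(S;W)}{t_0}+Cnt_0\int_0^{t_0}\frac{e^{-c/(2t)}}{t^2}dt\le\frac{8I(S;W)}{t_0}+\delta.\tag{1}$$

**Step 2: A curve from $\Pi$ to $\Pi_S$.** Define $\nu^t=\mathbb E[\Pi_{t,Y_t}\mid S]$, so that $\nu^0=\Pi$. Coupling $W$ with a fresh draw from $\Pi_{t,Y_t}$ shows that $\mathbb EW_2^2(\nu^t,\Pi_S)\le2n/t$.

For $F\in C_c^\infty$, let $F_t(y)=\int F\,d\Pi_{t,y}$. Let $a_t(y)$ be the mean of $\Pi_{t,y}$. Differentiation gives
$$\nabla F_t=\mathrm{Cov}_{\Pi_{t,y}}(F,w),\qquad\partial_tF_t+\tfrac12\Delta F_t+\langle a_t,\nabla F_t\rangle=0.$$

Conditionally on $S$, we have $dY_t=(a_t(Y_t)+e_t)\,dt+d\tilde B_t$ for a Brownian motion $\tilde B$. By Itô's formula, the drift of the bounded process $F_t(Y_t)$ is $\langle e_t,\nabla F_t\rangle$. Applying the Poincaré inequality to both $F$ and $\langle e_t,w\rangle$ gives
$$|\langle e_t,\nabla F_t\rangle|\le P_t\,|e_t|\,\|\nabla F\|_{L^2(\Pi_{t,Y_t})}.$$
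This is integrable by (1). Taking expectations and using Cauchy–Schwarz,
$$\Big|\frac d{dt}\int F\,d\nu^t\Big|\le\sqrt{Q_t}\,\|\nabla F\|_{L^2(\nu^t)},\qquad Q_t=\mathbb E[P_t^2|e_t|^2\mid S].$$

**Step 3: Its length.** By the Riesz representation theorem, $\nu^t$ solves a continuity equation whose velocity field has $L^2(\nu^t)$ norm at most $\sqrt{Q_t}$. Hence [30, Theorem 8.3.1] gives
$$W_2^2(\Pi,\Pi_S)\le\Big(\int_0^\infty\sqrt{Q_t}\,dt\Big)^2\le\frac1{t_0}\int_0^\infty(t+t_0)^2Q_t\,dt.$$
Take expectations and apply (1). ∎

## B The Annealing Path

Let $\phi$ be as in (A3), with slopes $\pm G$ at infinity, and let $1/\mathrm{poly}\le\mu\le\mathrm{poly}$. Starting from $[-R_1,R_1]$, bisect an interval $[a,b]$ whenever
$$\phi(a)+\phi(b)-2\phi\big(\tfrac{a+b}2\big)>\mu.$$
The depth is $O(L)$ because $\phi$ is Lipschitz. Let $\hat\phi$ interpolate $\phi$ on the resulting partition, and let it equal $\phi$ outside $[-R_1,R_1]$. Convexity gives $\phi\le\hat\phi\le\phi+\mu$.

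For each $u$ there is a unique $p=p_\mu(u)\in(-G,G)$ such that the density $q(t)\propto e^{(pt-\hat\phi(t))/\mu}$ has mean $u$. Let $\ell_\mu(u)$ be its standard deviation.

**Lemma B.1.**

*(a) $(\phi^\mu)'=p_\mu$ and $(\phi^\mu)''=\mu/\ell_\mu^2$, and $\ell_\mu$ is $C$-Lipschitz.*

*(b) If $\mu/2\le\mu'\le2\mu$, then $\ell_{\mu'}\asymp\ell_\mu$ and $|p_{\mu'}-p_\mu|\le C\mu/\ell_\mu$.*

*(c) $1/\mathrm{poly}\le\ell_\mu(u)\le\mathrm{poly}\cdot(1+|u|)$, and $|\phi^\mu(u)-\phi(u)|\le C\mu\log(\Gamma(1+|u|))$.*

*(d) For $|u|\le\mathrm{poly}$, the function $\phi^\mu$ and its first two derivatives can be computed to accuracy $e^{-L}$ in time $\tilde O(1)$.*

*Proof.* (a) The first two identities are Legendre duality. Let $\kappa_3$ be the third central moment of $q$. Then $\ell_\mu'=\kappa_3/(2\ell_\mu^3)$, which is bounded by (F1).

(b) Put $b_\mu(t)=\phi(u+t)-\phi(u)-p_\mu t$. This equals $\mu\log(q(u)/q(u+t))$ up to an error of $\mu$. By (F1),
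$$b_\mu(t)\ge\mu\Big(\frac{c|t|}{\ell_\mu}-C\Big)\ \text{ for all }t,\qquad b_\mu(t)\le C\mu\ \text{ for }|t|\le\frac{\ell_\mu}9.\tag{2}$$
The sum $b_\mu(t)+b_\mu(-t)$ does not depend on $\mu$. Evaluating it at $t=\ell_{\mu'}/9$ gives $\ell_{\mu'}\le C\ell_\mu$, and the reverse bound is symmetric. Also $(p_{\mu'}-p_\mu)t=b_\mu(t)-b_{\mu'}(t)\le C\mu$ at both points $t=\pm\ell_\mu/9$.

(c) We have $b_\mu(t)\le2G|t|$, and $b_\mu(t)+b_\mu(-t)\ge2G|t|-CG(R_1+|u|)$. Comparing these with (2) gives the bounds on $\ell_\mu$. The last claim follows from $\phi^\mu(u)=\hat\phi(u)+\mu\log q(u)$ and $q(u)\asymp1/\ell_\mu(u)$.

(d) For a given $p$, consider the interval on which $\hat\phi(t)-pt$ is within $CL\mu$ of its minimum. By log-concavity, this interval determines the integrals to the required accuracy.

On any bisected subinterval where $\phi(t)-pt$ is monotone, that function varies by more than $\mu$. So the interval meets $O(L)$ bisected subintervals of each generation, and $O(L^2)$ pieces of $\hat\phi$ in all. Find these pieces by binary search and integrate over them in closed form. Then find $p_\mu(u)$ by bisection. ∎

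We use these approximate values without further comment. They change acceptance probabilities negligibly. They also keep $\bar D_i$ convex, because $\psi_i''\ge1/\mathrm{poly}$ on $J_i$.

**Lemma B.2.** *Let $U_t=(1-t)U_0+tU_1$, $0\le t\le1$, be a segment of weight $\alpha$. Then:*

*(a) $U_t$ is tame, and its functions $\ell_i$ are $C$-Lipschitz.*

*(b) W.h.p. under $\pi_{U_t}$, the function $U_1-U_0$ is within $L\sqrt{1+\alpha}$ of its mean.*

*Proof.* By Lemma B.1(b), the $i$th terms of $U_0$ and $U_1$ have comparable second derivatives. So $U_t$ remains convex for $t\in[-c,1+c]$, with second derivatives comparable to those of $U_0$.

The function $\ell_i$ is a smooth, $1$-homogeneous function of two comparable Lipschitz lengths. It is therefore $C$-Lipschitz. Tameness follows from (A3) and Lemma B.1(c). This proves (a).

For (b), let $\beta,\mu_i$ be the parameters of $U_0$, and let $\mu_i'$ be the smoothing levels of $U_1$. Put $h_i=\beta(\phi_i^{\mu_i'}-\phi_i^{\mu_i})$ and $h=\sum_ih_i(u_i)$. Lemma B.1 gives $(h_i')^2\le C\alpha w_i\psi_i''$. By (F3) and Cauchy–Schwarz,
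$$\mathrm{Var}_{\pi_{U_t}}(h)\le\mathbb E\sum_i\frac{(h_i')^2}{\psi_i''}\le C\alpha.$$

In stages 1 and 3, $U_1-U_0=h$. In stage 2, $U_1=2U_0+2h$, so $U_1-U_0=(U_t+2h)/(1+t)$. There $\alpha=d$, and $\mathrm{Var}(U_t)\le d$ by (F2). In every case,
$$\mathrm{Var}_{\pi_{U_t}}(U_1-U_0)\le C\alpha\qquad\text{for }t\in[-c,1+c].$$

The second derivative of $\lambda\mapsto\log\mathbb E_{\pi_{U_t}}e^{-\lambda(U_1-U_0)}$ is this variance at $t+\lambda$. Chernoff's bound with $\lambda=\pm c/\sqrt{1+\alpha}$ proves (b). ∎

## C Billiard Dynamics

By a linear change of variables, we take $\mathsf M=I$ in this section.

**Lemma C.1.** *Let $\Pi\propto e^{-\langle h,y\rangle}$ be a probability density on a polyhedron $\mathcal K$. The billiard kernel $\mathcal B$ is defined almost everywhere and preserves $\Pi$. For every $\nu$ with finite second moment,*
$$\mathrm{KL}(\nu\mathcal B\,\|\,\Pi)\le\frac89\,\mathrm{KL}(\nu\|\Pi)+\frac{W_2^2(\nu,\Pi)}{3T^2}.$$

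*Proof.* **Step 1: Regularity.** Call a collision regular if it is transversal and lies in the relative interior of a facet. Flights and regular collisions are injective and preserve $\mathsf m=\Pi\otimes N(0,I)$. So, starting from $\mathsf m$, the law at time $t$ of the trajectories with only finitely many collisions, all regular, is dominated by $\mathsf m$.

The states whose parabola is tangent to a facet, or meets a face of codimension two, form a null set. A flight started from $\mathsf m$ meets the boundary within time $r$ with probability $O(r)$. Summing over finer and finer time grids, Fatou's lemma shows that the expected number of collisions before $T$ is finite. Almost every trajectory therefore has finitely many collisions, all regular, and $\mathsf m$ is invariant.

**Step 2: Smooth approximation.** Write $\mathcal K=\{y:\langle n_j,y\rangle\le b_j\text{ for all }j\}$. Take a smooth convex function $\chi$ that vanishes exactly on $(-\infty,0]$, grows quadratically, and has bounded second derivative. Put
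$$V_k(y)=\langle h,y\rangle+\sum_j\chi\big(k(\langle n_j,y\rangle-b_j)\big).$$

Near a single facet, the penalty does not affect the tangential motion. The normal motion conserves its own energy, and the time spent outside $\mathcal K$ tends to zero. Hence the Hamiltonian trajectories of $V_k$ converge to the billiard trajectory whenever that trajectory is regular.

Suppose first that $\nu=\varphi\Pi$, with $\varphi$ continuous and bounded above and away from zero. Put $\nu_k\propto\varphi e^{-V_k}$. By dominated convergence, $\nu_k\to\nu$ and $\pi_{V_k}\to\Pi$ in total variation and in $W_2$, and the relative entropies converge. Apply (F6) to $V_k$. Joint weak lower semicontinuity of relative entropy gives the claim.

A general $\nu$ of finite relative entropy can be approximated by such measures in total variation, in $W_2$ and in entropy. Lower semicontinuity applies again. ∎

**Lemma C.2.** *Suppose that $\tilde U$ is tame and that its lift satisfies $\mathrm{Cov}(\Pi)\preceq C\mathsf M$. Let $X\sim\pi_{\tilde U}$, and let $X^+$ be the point recorded after one repetition of line 3 of Algorithm 1. Then the law of $(X,X^+)$ is within negligible total variation of $\pi_{\tilde U}^{\otimes2}$.*

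*Proof.* Let $\xi\sim N(0,e^{-2L}I)$. Since $\tilde U$ is poly-Lipschitz, the pair $(X,X+\xi)$ is within negligible total variation of $(S,X')$, where $X'\sim\pi_{\tilde U}$ and $S=X'-\xi$.

Lift $X'$ to $W^0\sim\Pi$, and let $W^j$ be the state after $j$ billiard steps. Put $I_j=I(S;W^j)$. The Gaussian channel bound gives $I_0\le\mathrm{poly}\cdot e^{2L}$.

Each $W^j$ has law $\Pi$. Apply Lemma C.1 to its conditional law given $S$, and then apply Theorem 4.3 with $\delta=e^{-L}$. When $T$ is a large enough multiple of $L$,
$$I_{j+1}\le\frac89I_j+\frac{C(L^2I_j+e^{-L})}{3T^2}\le\frac{17}{18}I_j+e^{-L}.$$
After $CL$ steps, $I_j$ is negligible. Pinsker's inequality finishes the proof. ∎

## D Analysis of Algorithm 1

The next lemma plays the role that smoothness plays in the usual analysis of control variates.

**Lemma D.1.** *Let $U=\langle g,x\rangle+\sum_iD_i(u_i)$ be tame, where each $D_i\ge0$ is convex and $D_i(m_i)=0$. Let $\sigma_i$ be the standard deviation of $u_i$ under $\pi_U$, and suppose that $|m_i-\mathbb Eu_i|\le\sigma_i/16$. Then*
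$$\sum_i\mathbb ED_i(u_i)\le\sum_i\mathbb E\big[(\sigma_i+|u_i-m_i|)\,|D_i'(u_i)|\big]\le18d.$$

*Proof.* The first inequality is convexity. For the second, drop the index $i$.

By (F1), $\Pr(u>m)\ge1/4$ and the density of $u$ is at most $1/\sigma$. So for every $t\ge m$,
$$\mathbb E[u-m\mid u>t]\ge\mathbb E[u-m\mid u>m]\ge\sigma/8.$$
Consequently
$$\mathbb E[(\sigma+u-m)1_{u>t}]\le9\,\mathbb E[(u-m)1_{u>t}]\le18\,\mathrm{Cov}(u,1_{u>t}).$$
The mirror inequality holds for $-1_{u<t}$ with $t\le m$.

The function $D'$ is a nonnegative mixture of these step functions. The $i$th term is therefore at most $18\,\mathrm{Cov}(u_i,D_i'(u_i))$. By integration by parts, these covariances sum to $\mathbb E\langle x-\mathbb Ex,\nabla U\rangle=d$. ∎

**Proposition D.2.** *Let $U$ have weight $\alpha$, let $k,k'\le\mathrm{poly}$, and put*
$$\rho=\sqrt{1+d/\max\{\alpha,k\}}.$$
*The output of Algorithm 1 is within negligible total variation of $\pi_U^{\otimes k'}$. Outside an event of negligible probability, its expected cost is $\tilde O((k+k'\rho)\mathsf P)$.*

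*Proof.* **Step 1: The matrix $M$.** Let $\Sigma=\mathrm{Cov}(\pi_U)$ and $\sigma_i^2=a_i^\top\Sigma a_i$. By (F1), w.h.p. the estimates satisfy $|m_i-\mathbb Eu_i|\le c\sigma_i$ and $\sigma_i\le\hat\sigma_i\le4\sigma_i$ for all $i$. Here $c$ is as small as we wish. The convex set $\mathcal W=\{x:u_i\in J_i\text{ for all }i\}$ then carries all but negligible mass.

We construct $M$ such that
$$\Sigma\preceq M,\qquad\mathrm{tr}(HM)=\tilde O(\rho^2).\tag{3}$$

Suppose $\alpha\ge k$. On $J_i$ we have $\ell_i\le CLs_i$, so $\nabla^2U\succeq c\alpha H/L^2$ on $\mathcal W$. By (F3), the restriction of $\pi_U$ to $\mathcal W$ has covariance at most $CL^2H^{-1}/\alpha$. By Lemma F.1(b), so does $\pi_U$, with a larger constant. Take this matrix as $M$.

Suppose $k>\alpha$. Let $\zeta=H^{1/2}(X-X')$ for independent draws $X,X'$. Then $\mathbb E|\zeta|^2=2\sum_iw_i\sigma_i^2/s_i^2\le2$. By Markov's inequality and the fourth-moment bound in (F1), there is a constant $B$ with
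$$\mathbb E[\zeta\zeta^\top1_{|\zeta|^2\le B}]\succeq\tfrac12\mathbb E[\zeta\zeta^\top].$$
Apply the matrix Chernoff bound to $\zeta\zeta^\top1_{|\zeta|^2\le B}+(CL/k)I$, normalized by its mean. W.h.p.,
$$\Sigma\preceq M:=C\big(\hat\Sigma+LH^{-1}/k\big),$$
where $\hat\Sigma$ is the empirical second moment of the paired differences. The draws lie in $\mathcal W$, so $\mathrm{tr}(H\hat\Sigma)\le4L^2$. This proves (3).

A constant-factor spectral approximation of $H$ suffices in both cases. One is computed w.h.p. in time $\tilde O(\mathrm{nnz}(A)+d^3)$ [32]. This step costs $\tilde O(k\mathsf P)$.

**Step 2: The surrogate is close.** Put $D=\sum_iD_i(u_i)$. Lemma D.1 gives $\mathbb ED\le18d$. The function $(U-\min U)-D$ is affine, and by (F2) its mean absolute value is at most $19d$. So (F1) and (F2) give $D\le CLd$ w.h.p.

Fix $x\in\mathcal W$ with $D\le CLd$. The variables $\tilde D_i(u_i)-\bar D_i(u_i)$ are independent and centered, and they are bounded by $L\theta$. Their variances sum to at most $2L\theta\sum_i\bar D_i(u_i)\le CL^2\theta d$.

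Let $b>0$ be any fixed constant, and take the mesh and the constant in $\theta$ small enough. Bernstein's inequality then gives $|\tilde U(x)-U(x)|\le b$ w.h.p. By Fubini's theorem and Markov's inequality, $\tilde U$ is $b$-close to $U$ w.h.p. over the $\omega_i$. The coordinate rows and the choice of $G''$ make $\tilde U$ tame.

Take $b$ small. By Lemma F.1, the covariance of $\pi_{\tilde U}$ is comparable to $\Sigma$, and the hypothesis of Lemma D.1 also holds for $\tilde U$.

**Step 3: Correctness.** For a unit vector $v\in\mathbb R^N$, under $\Pi$,
$$\mathbb E\Big|\sum_iv_i(z_i-1)\Big|\le1+\sum_i\mathbb E\tilde D_i(u_i)\le19d.$$
This linear form is log-concave, so $\mathrm{Cov}(z)\preceq Cd^2I$. Hence $\mathrm{Cov}(\Pi)\preceq C\mathsf M$. Lemma C.2, the Markov property and Lemma F.1(a) now give the claim about the output.

It remains to simulate a stationary billiard step in expected time $\tilde O(\rho\mathsf P)$.

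**Step 4: The schedule.** Let $\Delta=e^{-L}$, $V_0=Ld$ and $V_i=L(a_i^\top Ma_i)^{1/2}$. By stationarity, the velocity has law $N(0,\mathsf M)$ at every time. Therefore
$$\mathbb E\int_0^T(|\dot u_i|-V_i/2)_+\,dt\le TV_ie^{-L^2/8},$$
and likewise for $z_i$ with $V_0$. By Markov's inequality, the following holds w.h.p. for all $i$: on every time interval of length $r\ge\Delta$, the coordinate $u_i$ moves by at most $rV_i$, and $z_i$ by at most $rV_0$.

Call a duration $r$ *safe* for $i$ at the current state if
$$\max_\pm\tilde D_i(u_i\pm rV_i)=0\qquad\text{or}\qquad\max_\pm\tilde D_i(u_i\pm rV_i)<z_i-rV_0.$$
During a safe duration, observation $i$ can collide only with its flat facet $z_i=0$. Such collisions affect $z_i$ alone, and that periodic motion has a closed form. So observation $i$ can be ignored until the duration ends.

Enclose $[0,T]$ in an interval of length $2^j\Delta$. For each $i$, test at the left endpoint of the interval whether its length is safe, and bisect the interval if it is not. Process all tests in time order with a priority queue. A failed test at length $\Delta$ is an *alert*. At an alert we solve for the collision, if there is one, exactly.

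We abort in three cases:

1. Two observations have alerts at the same time.
2. An alerted $u_i$ is within $\Delta V_i$ of a breakpoint of $\tilde D_i$.
3. An alerted observation collides twice within time $\Delta$.

An alert forces $E_i\le\mathrm{poly}\cdot\Delta$. The gaps are independent of each other, of $x$ and of the velocity. The density of $u_i$ and the number of breakpoints are at most poly. Case 3, in the absence of cases 1 and 2, forces $|\dot E_i|\le\mathrm{poly}\cdot\Delta$. Given the position, $\dot E_i$ is Gaussian with variance at least one.

Each case thus has probability at most $\mathrm{poly}\cdot\Delta^2$ at each of the $O(T/\Delta)$ grid times. So w.h.p. we do not abort, and the simulation is exact.

**Step 5: The number of tests.** Expectations over $x$ are now under $\pi_{\tilde U}$.

If $\ell_i(m_i)\ge\hat\sigma_i$, call $\{|u-m_i|\le c\ell_i(m_i)\}$ the *central zone*, and let $\gamma_i^0$ be the supremum of $|\tilde D_i'|$ on it. Otherwise there is no central zone, and $\gamma_i^0=0$. Put
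$$\gamma_i(u)=\max\{\gamma_i^0,|\tilde D_i'(u)|\},\qquad\tau_i=s_i\,\mathbb E\gamma_i(u_i).$$

On a central zone, $|\bar D_i'|\le C\alpha w_i/s_i$, because $\ell_i$ is Lipschitz. By unbiasedness at its two endpoints, $\mathbb E_\omega[s_i\gamma_i^0]\le C\alpha w_i$. At all other points, $s_i\le C(\sigma_i+|u-m_i|)$. On the event of Step 2, Lemma D.1 therefore gives
$$\mathbb E_\omega\sum_i\tau_i\le C(\alpha+d)\le Cd.\tag{4}$$

The function $\gamma_i$ is monotone on each side of $m_i$, and its values lie in $\{0\}\cup[\theta_i,\mathrm{poly}]$. So $O(L)$ *cut points* divide the line into intervals on which $\gamma_i$ is either zero or constant within a factor of two. The cut points are breakpoints of $\tilde D_i$, and none lies inside the central zone.

By (F1), the density of $u_i$ at $u$ is at most $C/(\sigma_i+|u-m_i|)$. The probability that some cut point lies within $rV_i$ of $u_i$ is therefore at most $CLrV_i/s_i$.

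Suppose that no cut point lies within $rV_i$ of $u_i$, and that $r$ is unsafe. Then $\gamma_i(u_i)\ge\theta_i$, and
$$E_i\le rV_0+2rV_i\gamma_i(u_i)\le r\,(V_0/\theta_i+2V_i)\,\gamma_i(u_i).$$
Write $\rho_i=V_i/s_i$, and note that $V_0/\theta=\tilde O(d^2)$. This event has probability $r\,\tilde O((d^2+\rho_i)\tau_i)$.

There are $O(T/r)$ dyadic intervals of length $r$, and $O(L)$ lengths. So in expectation, observation $i$ incurs

- $\tilde O\big(1+\rho_i+(d^2+\rho_i)\tau_i\big)$ tests, and
- $\tilde O\big((d^2+\rho_i)\tau_i\big)$ alerts that do not abort.

**Step 6: Arithmetic.** Between collisions with sloped facets, $x$ follows a stored parabola. A test thus costs $\tilde O(\mathrm{nnz}(a_i))$. An alert costs $\tilde O(d\,\mathrm{nnz}(a_i))$, mainly to compute $Ma_i$.

By (3), $\sum_iw_i\rho_i^2=\tilde O(\rho^2)$. It follows that
$$\sum_i\mathrm{nnz}(a_i)\rho_i=\tilde O(\rho\,\mathrm{nnz}(A)),\qquad\max_i\mathrm{nnz}(a_i)\rho_i=\tilde O\big(\rho\sqrt{d\,\mathrm{nnz}(A)}\big).$$
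With (4), the expected cost of a billiard step is
$$\tilde O\Big(\rho\,\mathrm{nnz}(A)+d^5+\rho\,d^{5/2}\sqrt{\mathrm{nnz}(A)}\Big)=\tilde O(\rho\mathsf P).\qquad∎$$

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Apply Lemma F.2. This changes $\pi_f^{\otimes K}$ by at most $\epsilon/4$.

**Step 1: Every conversion is valid.** By (A3),
$$\big|f(x)-G'\|x\|_1\big|\le NG|x|+2dG'R_1.$$
By Lemma B.1(c),
$$|U_{\beta,\alpha_0}-\beta f|\le C\alpha_0\log(\Gamma(1+|x|)).$$
Under the initial Laplace law, $\beta_0G'|x|\le dL$ w.h.p. Hence $U_{\beta_0,\alpha_0}$ is $1$-close to $\beta_0G'\|x\|_1$. Likewise, $f$ is $1$-close to $U_{1,\alpha_0}$.

At each intermediate step, Lemma B.2 shows that w.h.p. $U'-U$ is within $1/2$ of its mean. The shifted $U'$ is therefore $1$-close to $U$.

By induction, using Proposition D.2 and Lemma F.1(a), every population is within negligible total variation of an independent sample.

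**Step 2: Cost.** A segment of weight $\alpha$ has $\tilde O(\sqrt{1+\alpha})$ steps. Each costs $\tilde O(\sqrt{d/(1+\alpha)}\,\mathsf P)$. There are $O(L)$ segments, so the whole path costs $\tilde O(\sqrt d\,\mathsf P)$.

Doubling a population of size $k\le d$ costs $\tilde O(\sqrt{dk}\,\mathsf P)$. The last call costs $\tilde O(K\sqrt{1+d/\min\{K,d\}}\,\mathsf P)$. The total is $\mathcal T=\tilde O((\sqrt{dK}+K)\mathsf P)$, in expectation outside a negligible event.

Stop the algorithm after $10\mathcal T/\epsilon$ operations. By Markov's inequality, this adds at most $\epsilon/10$ to the error, plus a negligible amount. It also makes the unconditional expected cost $O(\mathcal T)$. Taking $C_0$ large makes all negligible errors sum to less than $\epsilon/4$. ∎

*Proof of Theorem 4.2.* Run Algorithm 2 with $K=1$. The Laplace normalizing constant is known, and we record the constant shifts. It remains to estimate the ratio $Z_{U'}/Z_U$ of normalizing constants for consecutive potentials. We have
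$$\mathbb E_{\pi_U}\big[e^{U-U'}1_{|U-U'|\le2}\big]=\frac{Z_{U'}}{Z_U}\,\pi_{U'}(|U-U'|\le2).$$
By Lemma F.1(a), the last factor is one up to a negligible error. The integrand has bounded relative variance.

On a segment with $n_s$ steps, average the integrand over $CLn_s/\epsilon^2$ additional draws per step. Treat the first and last conversions as segments with one step. The relative variances then sum to at most $\epsilon^2/100$, and Chebyshev's inequality applies to the product of the estimates.

A segment of weight $\alpha$ costs
$$\tilde O\Big(n_s^2\,\epsilon^{-2}\sqrt{d/(1+\alpha)}\,\mathsf P\Big)=\tilde O\Big(\epsilon^{-2}\sqrt{d(1+\alpha)}\,\mathsf P\Big)=\tilde O(d\epsilon^{-2}\mathsf P).$$
Impose a time limit as before. ∎

## F Technical Results

We use the following known results.

**(F1)** [25, Section 5] Let $q$ be a log-concave density on $\mathbb R$, with mean $\bar u$ and standard deviation $\sigma$. Then $q\le1/\sigma$, and $q(t)\le C\sigma^{-1}e^{-c|t-\bar u|/\sigma}$. Also $q(t)\ge c/\sigma$ for $|t-\bar u|\le\sigma/9$, and each side of $\bar u$ has mass at least $1/e$. In particular, absolute central moments of fixed order are comparable to the corresponding powers of $\sigma$.

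**(F2)** [26] For convex $U$ on $\mathbb R^d$, under $\pi_U$,
$$\mathbb EU\le\min U+d,\qquad\mathrm{Var}\,U\le d,\qquad\mathbb Ee^{(U-\min U)/2}\le2^d.$$

**(F3)** (Brascamp–Lieb) Under $\pi_U$, $\mathrm{Var}\,F\le\mathbb E[\nabla F^\top(\nabla^2U)^{-1}\nabla F]$. This also holds after restriction to a convex set. A $t$-strongly log-concave measure has Poincaré constant at most $1/t$.

**(F4)** (Kannan–Lovász–Simonovits; see [25]) If $\pi$ is log-concave and $S_1,S_2,S_3$ partition $\mathbb R^d$, then
$$\pi(S_3)\ge\frac{c\,\mathrm{dist}(S_1,S_2)}{\sqrt{\mathrm{tr}\,\mathrm{Cov}(\pi)}}\,\pi(S_1)\,\pi(S_2).$$

**(F5)** A log-concave measure on $\mathbb R^n$, $n\ge2$, has Poincaré constant at most $C\log n\,\|\mathrm{Cov}\|_{\rm op}$ [27]. If $\Pi$ is isotropic and $t\le c/\log^2n$, then in the notation of Appendix A,
$$\Pr\big(\|\mathrm{Cov}(\Pi_{t,Y_t})\|_{\rm op}\ge2\big)\le e^{-c/t}.$$
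This is [28, Lemma 5.2] combined with [27]; see [29, (3.2)].

**(F6)** [16, Lemma 4; also Theorem 2 with one iteration, rescaled] Let $V$ be convex and $C^2$, with Lipschitz gradient and $e^{-V}$ integrable. Let $\nu$ have a positive density, a finite second moment and finite relative entropy to $\pi_V$. Let $\mathcal B$ run Hamiltonian flow from a standard Gaussian velocity for a time uniform on $[0,T]$. Then
$$\mathrm{KL}(\nu\mathcal B\,\|\,\pi_V)\le\frac89\,\mathrm{KL}(\nu\|\pi_V)+\frac{W_2^2(\nu,\pi_V)}{3T^2}.$$

For tame $U$, (F2) gives $|x|\le\mathrm{poly}$ w.h.p., and $\mathrm{Cov}(\pi_U)\preceq\mathrm{poly}\cdot I$. Integration by parts and the Lipschitz bound give $\mathrm{Cov}(\pi_U)\succeq I/\mathrm{poly}$.

**Lemma F.1.** *(a) Let $U,U'$ be tame, and let $U'$ be $b$-close to $U$ for a constant $b\le1$. Then $U$ is $2b$-close to $U'$, and $\mathrm{TV}(\pi_U,\pi_{U'})\le Cb$. Conversion in either direction has constant acceptance probability and negligible error.*

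*(b) Two log-concave laws at total variation distance $\eta\le1/2$ have covariances within a constant factor of each other. In every direction, their means differ by at most $C\sqrt\eta$ standard deviations.*

*Proof.* (a) Let $S_1=\{|U'-U|\le b\}$ and $S_2=\{|U'-U|>2b\}$, and let $S_3$ be the rest. The Lipschitz bounds give $\mathrm{dist}(S_1,S_2)\ge1/\mathrm{poly}$. Moreover,
$$\frac{\pi_{U'}(S_3)}{\pi_{U'}(S_1)}\le e^{3b}\,\frac{\pi_U(S_3)}{\pi_U(S_1)},$$
which is negligible. By (F4), $\pi_{U'}(S_2)$ is negligible. Off $S_2$, the rejection rule is exact and accepts with probability at least $e^{-4b}$. The claims follow.

(b) Project onto a line. The first law puts mass at least $3/4$ on an interval of length $4\sigma$, so the second puts mass at least $1/4$ there. Its density is at most $1/\sigma'$, which gives $\sigma'\le16\sigma$. The reverse bound is symmetric. The bound on the means follows by applying Cauchy–Schwarz to the difference of the densities. ∎

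**Lemma F.2.** *Under (A1) and (A2), there is a potential $\tilde f$ with $N+d$ terms that satisfies (A1) and (A3), and for which*
$$\int|e^{-\tilde f}-e^{-f}|\le\frac{\epsilon Z}{10K}.$$
*Each new loss can be evaluated in time $\tilde O(1)$.*

*Proof.* Convexity gives $\phi_i(u)\ge-R^2|u|$, and $f(x)\ge|x|/R$ for $|x|\ge R$. Hence $f\ge-NR^3$. Also $f\le NR$ on the ball of radius $1/R$, so $Z\ge e^{-\mathrm{poly}}$. Choose $R_1\le\mathrm{poly}$ such that $\pi_f(|x|>R_1)\le1/\Gamma$.

**Step 1: Interpolation.** Let $\bar\phi_i\ge\phi_i$ interpolate $\phi_i$ on the grid $(\eta/R)\mathbb Z$, and let $\bar f$ be the resulting sum. The grid neighbors of $(1-\eta)u$ have the form $(1-\eta)u+\eta u'$ with $|u'|\le1/R$. Therefore
$$\bar f((1-\eta)x)\le(1-\eta)f(x)+\eta NR\le f(x)+2\eta NR^3.$$
So $\int e^{-\bar f}\ge(1-\eta)^de^{-2\eta NR^3}Z$. Since $\bar f\ge f$, a suitable $\eta=1/\mathrm{poly}$ gives $\int|e^{-\bar f}-e^{-f}|\le Z/\Gamma$.

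**Step 2: Clipping.** Clip the slopes of $\bar\phi_i$ to $[-G,G]$, and set them to $\pm G$ outside $[-R_1,R_1]$, keeping the value at zero. The clipping points are found by binary search. Add the terms $G'(|x_j|-R_1)_+$, and call the sum $\tilde f$.

Let $\mathcal E$ be the set on which no modified slope is active, so that $\tilde f=\bar f$ on $\mathcal E$. Every term satisfies $u\tilde\phi_i'(u)\ge-R^2R_1$. On $|u|\le1/(3R)$ the slopes of $\bar\phi_i$ are at most $3R^2$ in magnitude, so no clipping occurs there. Off $\mathcal E$, some term therefore has $u\tilde\phi_i'(u)\ge G/(3R)$.

The identity $\mathbb E\langle x,\nabla\tilde f\rangle=d$ now gives
$$\pi_{\tilde f}(\mathcal E^c)\le\frac{3R(d+NR^2R_1)}{G}\le\frac1\Gamma$$
for a suitable $G\le\mathrm{poly}$. Finally, $\tilde f\le\bar f$ on $\{|x|\le R_1\}$. Hence $\mathcal E^c$ has mass $O(Z/\Gamma)$ under both $e^{-\tilde f}$ and $e^{-\bar f}$, which proves the lemma. ∎
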